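# Inferring hidden states in a kinetic Ising model with random couplings of arbitrary symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes optimal prediction of unobserved spins in a kinetic Ising model with parallel dynamics, a uniformly random initial state and known random couplings. The pairs $(J_{ij},J_{ji})$ are independent and may have any centred, exchangeable sub-Gaussian law, so symmetric networks are included. For every coupling strength and every fixed time window we prove a formula for the free energy in the thermodynamic limit. For all but countably many values of the observed fraction we also obtain the distribution of local magnetizations and the Bayes error. For uncorrelated couplings the formula reduces to the replica equations of Bachschmid-Romano and Opper, with a rule for selecting their solution. In that case we also let the window grow, after the thermodynamic limit, and show that at large coupling strength $k$ the error drops from $1/2$ to $0$ at an observed fraction asymptotic to $0.946\ldots/k$. Iterating the replica equations from the uninformed state misses this transition.

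## 1. Introduction

Kinetic Ising models are a standard test case for the reconstruction of networks from time series [2, 3]. Usually only part of a network can be recorded, and the states of the remaining units must be inferred. Approximate algorithms for this task have been derived from mean field theory and belief propagation [4, 5]. To judge them, one needs the performance of the optimal predictor.

Bachschmid-Romano and Opper [1] computed this performance by the replica method for independent Gaussian couplings. They assumed replica symmetry, took the self-consistent solution in which order parameters at unequal times vanish, and solved the remaining equations by iteration. They left symmetric networks open, because response functions then appear and different times no longer decouple. Symmetric couplings have since been treated for linear Langevin dynamics, where the posterior is Gaussian [6]. The closest rigorous work concerns generalized linear models [7] and their multi-layer versions, for which the prediction of [8] was proved for two layers in [9] and for any depth by Chen and Xia [10]. Those theorems require a fresh matrix with independent Gaussian entries in each layer. Here one matrix acts at every step, and a correlation between $J_{ij}$ and $J_{ji}$ makes each spin feel its own past.

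In this paper we solve the problem on a fixed time window for any such correlation, and for non-Gaussian couplings as well (Theorems 1 and 2). The order parameter is a $2T\times2T$ matrix of overlaps of spins and of their innovations. For uncorrelated couplings we prove the reduction to equal times assumed in [1] and identify the stationary solution (Theorem 3). We then show that the choice of solution matters: iteration can predict an error near $1/2$ when the true error is near $0$ (Theorem 4).

The proofs draw on several earlier ideas. The effective single spin dynamics is that of [11]. We compare an interpolating free energy with a solution of a Hamilton–Jacobi equation, as in [10, 12], along adaptive and order preserving paths [13, 14]. Our single site potential is only known to be convex in positive semidefinite directions, so we do not use the Hopf formula. Instead we order the optimal solutions by combining the potential identity of spatial coupling [15, 16] with a front comparison in the spirit of Weinberger [17]. The fluctuation estimates adapt Latała's argument [18] and stochastic localization [19]. For non-Gaussian couplings we interpolate as in [20]; universality of Langevin dynamics without observations was proved in [21].

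## 2. The model and Bayes optimal inference

Consider $N$ spins $x_i(t)=\pm1$ at times $t=0,\dots,T$. The initial state is uniform and independent of the couplings, and

$$
P[x(t+1)\mid x(t)]=\prod_i\frac{e^{x_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g_i(t)=\sum_jJ_{ij}x_j(t).
$$

The pairs $\sqrt N(J_{ij},J_{ji})$, $i<j$, are independent copies of a fixed exchangeable pair of centred sub-Gaussian variables, with

$$
EJ_{ij}^2=k^2/N,\qquad EJ_{ij}J_{ji}=\eta k^2/N .
$$

Independently of these, the $\sqrt NJ_{ii}$ are independent copies of a fixed centred sub-Gaussian variable, which may be zero. The model of [1] has $\eta=0$, and symmetric networks have $\eta=1$.

The trajectories $s=(x_1,\dots,x_n)$ of $n=\lfloor\lambda N\rfloor$ sites are observed, and $J$ is known. We fix $k>0$, $\eta\in[-1,1]$, $\lambda\in(0,1)$ and $T\ge1$. The quenched free energy is the conditional Shannon entropy

$$
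F_N=-E\sum_sP(s\mid J)\log P(s\mid J)=\operatorname{Ent}(s\mid J).
$$

At a hidden site $a$, the best prediction is the sign of the local magnetization $m_a(t)=E[x_a(t)\mid s,J]$. Its error probability is

$$
\varepsilon_N(t)=\tfrac12\bigl(1-E|m_a(t)|\bigr).
$$

We write $h(m)$ for the entropy of a spin with mean $m$. Symmetric matrices are ordered by positive semidefiniteness, and $[0,\rho]$ denotes an interval in this order. We use $\langle p,q\rangle=\operatorname{tr}pq$, the Euclidean norm $|\cdot|$ and the operator norm $\|\cdot\|$. Positive constants $K,c$ may change from line to line and do not depend on $N$.

## 3. Order parameters and free energy

We first recall the effective dynamics without observations. For one trajectory $x\in\{\pm1\}^{T+1}$ and a field $\gamma\in\mathbb R^T$, put

$$
p(x\mid\gamma)=\frac12\prod_{t=0}^{T-1}\frac{e^{x(t+1)\gamma(t)}}{2\cosh\gamma(t)},\qquad u(t)=x(t+1)-\tanh\gamma(t),
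$$

and let $\bar x=(x(0),\dots,x(T-1))$ and $v=(u,\bar x)\in\mathbb R^{2T}$. The effective spin starts from a uniform $x(0)$, and $x(t+1)$ is drawn with mean $\tanh\gamma(t)$, where

$$
\gamma=z+\eta k^2R\bar x,\qquad z\sim\mathcal N(0,k^2C),\qquad C=E\bar x\bar x^\top,\qquad R=E\bar xu^\top. \tag{1}
$$

The response matrix $R$ is strictly lower triangular, so (1) determines $C$ and $R$ by forward recursion in time. Define

$$
\rho=Evv^\top=\begin{pmatrix}D&R^\top\\R&C\end{pmatrix},\qquad
\mathcal L\begin{pmatrix}q_{uu}&q_{ux}\\q_{xu}&q_{xx}\end{pmatrix}=k^2\begin{pmatrix}q_{xx}&\eta q_{xu}\\\eta q_{ux}&q_{uu}\end{pmatrix},\qquad\Gamma=\mathcal L\rho,
$$

$$
\xi(q)=\tfrac12\langle q,\mathcal Lq\rangle=k^2\operatorname{tr}(q_{uu}q_{xx}+\eta\,q_{xu}^2).
$$

The map $\mathcal L$ is self-adjoint and preserves the order. Indeed, it is a congruence for $\eta=\pm1$, and a convex combination of these two otherwise.

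The information that the network carries about a spin enters through a second field $\beta\in\mathbb R^T$. Take $\omega=(\gamma,\beta)\sim\mathcal N(0,\Gamma)$ and give $(x,\omega)$ the weight

$$
w(x,\omega)=p(x\mid\gamma)\exp\bigl(\beta\cdot\bar x-\tfrac12k^2\bar x^\top D\bar x\bigr).
$$

At fixed $x$, the exponential shifts $\omega$ by $\Gamma(0,\bar x)$. The weighted measure is therefore a probability measure, under which $(x,\gamma)$ is the process (1). We write $\mathbb E$ for weighted averages and $E_0$ for unweighted Gaussian ones.

For $H\in[0,\Gamma]$, split $\omega=\phi+\zeta$ into a known and an unknown part. Under $E_0$ these are independent, with covariances $H$ and $\Gamma-H$. Let $w_H(x,\phi)$ be the unweighted average of $w(x,\phi+\zeta)$ over $\zeta$, and set

$$
\begin{aligned}
\Psi(H)&=2\lambda\,\mathbb E\log w_H(x,\phi)+2(1-\lambda)\,\mathbb E\log\sum_{x'}w_H(x',\phi),\\
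M(H)&=\lambda\,\mathbb E\bigl[\mathbb E[v\mid\phi,x]^{\otimes2}\bigr]+(1-\lambda)\,\mathbb E\bigl[\mathbb E[v\mid\phi]^{\otimes2}\bigr].
\end{aligned}
$$

**Theorem 1.** *For the model of Section 2,*

$$
\lim_{N\to\infty}\frac{F_N}N=f(\lambda):=-\frac12\max\bigl\{\Psi(\mathcal Lq)-\xi(q):\ q\in[0,\rho],\ q=M(\mathcal Lq)\bigr\}. \tag{2}
$$

*Among the maximizers there is a greatest one, $q^*$.*

For use in Section 4, we prove (2) in a slightly more general setting. A further $\lfloor\lambda'N\rfloor$ sites, with $\lambda+\lambda'<1$, may each report one independent random sign of mean $\nu x_i(t)$. Here $t$ and $\nu\in(0,1)$ are fixed. Then $\Psi$ and $M$ gain a term of weight $\lambda'$, in which $w_H$ is summed against the likelihood of the report and $v$ is conditioned on $\phi$ and the report. The hidden term has weight $1-\lambda-\lambda'$. We denote the report of site $i$, whether exact, noisy or empty, by $y_i$, and its likelihood by $O_i(y_i\mid x_i)$.

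The proof compares two functions on

$$
\mathcal D=\{\theta=(\tau,H):0\le\tau\le1,\ 0\le H\le(1-\tau)\Gamma\}.
$$

The first is built from the single site problem:

$$
\Phi_\theta(q)=M(H+\tau\mathcal Lq),\qquad U_\theta(q)=\Psi(H+\tau\mathcal Lq)-\tau\xi(q),\qquad G(\theta)=\max_{q=\Phi_\theta(q)}U_\theta(q).
$$

A *maximizer* always means a fixed point attaining this maximum. Write $\theta\preceq\theta'$ if $H\le H'$ and $H+\tau\Gamma\le H'+\tau'\Gamma$, and $\theta\prec\theta'$ if both inequalities are strict. Then $H+\tau\mathcal Lq\le H'+\tau'\mathcal Lq$ for all $q\in[0,\rho]$, strictly in the second case.

**Lemma 1** (Appendix A).

*(a) The function $\Psi$ is $C^1$ with gradient $M$, and $M$ is a nondecreasing map from $[0,\Gamma]$ to $[0,\rho]$.*

*(b) If $H\le H'$ and $H\ne H'$, then $\langle M(H')-M(H),H'-H\rangle>0$.*

*(c) We have $\rho>0$ and $\Gamma>0$. For $\tau>0$, every fixed point of $\Phi_\theta$ satisfies $q<\rho$.*

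Iteration from $0$ shows that fixed points exist. They form a compact set, so $G$ is well defined.

**Lemma 2.** *If $q\le\Phi_\theta(q)$ or $q\ge\Phi_\theta(q)$, then $U_\theta(q)\le G(\theta)$. In the interior of $\mathcal D$ the function $G$ is locally Lipschitz. Wherever it is differentiable, every maximizer $q$ satisfies*

$$
\nabla_HG=q,\qquad\partial_\tau G=\xi(q). \tag{3}
$$

*Proof.* By Lemma 1, $\Psi$ is convex on any segment with comparable endpoints. With $q'=\Phi_\theta(q)$, this gives

$$
U_\theta(q')-U_\theta(q)\ge\tau\langle q',\mathcal L(q'-q)\rangle-\tau\xi(q')+\tau\xi(q)=\tau\xi(q'-q)\ge0.
$$

The iterates of $q$ converge monotonically to a fixed point, which proves the first claim.

If $q$ is a maximizer at $\theta$ and $\theta'$ is comparable with $\theta$, the first claim and the same convexity give

$$
G(\theta')\ge U_{\theta'}(q)\ge G(\theta)+\langle q,H'-H\rangle+(\tau'-\tau)\xi(q). \tag{4}
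$$

Thus $|G(\theta')-G(\theta)|\le K|\theta'-\theta|$ for comparable points. Any two nearby interior points lie below $\theta+(0,K|\theta'-\theta|I)$, so $G$ is locally Lipschitz. The directions allowed in (4) include an open cone and its negative, which gives (3). ∎

**Lemma 3** (Appendix B).

*(a) If $\theta\prec\theta'$ and $\tau,\tau'>0$, every maximizer at $\theta$ lies below every maximizer at $\theta'$.*

*(b) At $\theta=(1,0)$ there is a greatest maximizer $q^*$. It belongs to every linear space $\mathcal V$ such that $\rho\in\mathcal V$ and $\Phi_{(1,0)}(\mathcal V\cap[0,\rho])\subset\mathcal V$.*

The second function is the free energy of an interpolating network. By Appendix D, we may take $J$ Gaussian with

$$
EJ_{ij}J_{i'j'}=\frac{k^2}N(\delta_{ii'}\delta_{jj'}+\eta\,\delta_{ij'}\delta_{ji'}). \tag{5}
$$

Give each site independent Gaussian vectors $\phi_i$ and $\zeta_i$, with covariances $H$ and $(1-\tau)\Gamma-H$. Put $(\gamma_i,\beta_i)=\phi_i+\zeta_i$ and $g_i=\sqrt\tau\sum_jJ_{ij}\bar x_j+\gamma_i$, and use the weight

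$$
\mathcal W=\prod_iO_i(y_i\mid x_i)\,p(x_i\mid g_i)\exp\bigl(\beta_i\cdot\bar x_i-\tfrac12(1-\tau)k^2\bar x_i^\top D\bar x_i\bigr). \tag{6}
$$

This again defines a probability measure (Appendix C). Let $Z(y,J,\phi)$ be $\mathcal W$ summed over $x$ and averaged over $\zeta$, and set $G_N(\theta)=\frac2N\mathbb E\log Z$. Then

$$
G_N(1,0)=-2F_N/N,\qquad G_N(0,H)=\Psi(H)+O(1/N).
$$

**Lemma 4** (Appendix C). *The functions $G_N$ are uniformly Lipschitz on $\mathcal D$ and smooth in its interior. The gradient $q_N=\nabla_HG_N$ is nondecreasing in $H$, and $0\le q_N\le\rho+o(1)$ uniformly. For fixed $\sigma\in(0,1)$, uniformly over interior points with $H+\sigma I<(1-\tau)\Gamma$,*

$$
|\partial_\tau G_N-\xi(q_N)|\le K\operatorname{tr}[q_N(\tau,H+\sigma I)-q_N(\tau,H)]+o(1), \tag{7}
$$

*where $K$ does not depend on $\sigma$.*

*Proof of Theorem 1.* Fix $\delta\in(0,1/2)$, then $e_0>0$ with $e_0I\le\delta\Gamma/8$, and then a small $\sigma<e_0/4$. Choose $c$ so that $|\theta'-\theta''|\le2c\sigma$ implies $\theta'\prec\theta''+(0,\sigma I)$. Let $\tilde G$ be the convolution of $G$ with a smooth probability density supported in the ball of radius $c\sigma$, and let $\tilde q=\nabla_H\tilde G$.

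By (3) and Lemma 3(a), $\tilde q$ is nondecreasing in $H$. Moreover, all maximizers in the ball around $(\tau,H)$ lie between $\tilde q(\tau,H-\sigma I)$ and $\tilde q(\tau,H+\sigma I)$. Hence

$$
|\partial_\tau\tilde G-\xi(\tilde q)|\le K\operatorname{tr}[\tilde q(\tau,H+\sigma I)-\tilde q(\tau,H-\sigma I)]. \tag{8}
$$

Put $b=q_N+\tilde q$. For $e\in[0,e_0]$, solve

$$
\frac{dH_e}{d\tau}=-\frac12\mathcal Lb(\tau,H_e),\qquad H_e(1-\delta)=\frac\delta2\Gamma+eI,
$$

backwards to $\tau=\delta$. Since $0\le b\le2\rho+o(1)$, for large $N$ the solution satisfies $\delta\Gamma/2\le H_e(\tau)\le(1-\tau-\delta/4)\Gamma$. It therefore stays away from the boundary of $\mathcal D$.

For $e'>e$, the difference $H_{e'}-H_e$ increases backwards in $\tau$ as long as it is positive, because $b$ is monotone. So $H_{e'}-H_e\ge(e'-e)I$ throughout.

Along these paths,

$$
\frac d{d\tau}(G_N-\tilde G)(\tau,H_e)=[\partial_\tau G_N-\xi(q_N)]-[\partial_\tau\tilde G-\xi(\tilde q)].
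$$

By (7), (8) and the separation of the paths, the absolute value of the right side is at most

$$
K\operatorname{tr}[b(\tau,H_{e+\sigma})-b(\tau,H_{e-\sigma})]+o(1).
$$

Since $b$ is bounded, the average of this over $e\in[\sigma,e_0-\sigma]$ is at most $K\sigma/e_0+o(1)$.

At $\tau=\delta$, both $G_N$ and $\tilde G$ are within $K(\delta+\sigma)+o(1)$ of $\Psi(H_e)$. At $\tau=1-\delta$, they are within $K(\delta+\sigma)$ of $G_N(1,0)$ and $G(1,0)$ respectively. For $G$ this follows from (4), since $(1-\delta,0)$ lies below both $(1,0)$ and $(1-\delta,H_e)$. Thus

$$
\limsup_N|G_N(1,0)-G(1,0)|\le K(\delta+\sigma+\sigma/e_0).
$$

Letting $\sigma\to0$ and then $\delta\to0$ proves (2). The last assertion is Lemma 3(b). ∎

## 4. Distribution of local magnetization

The magnetization of the effective hidden spin is

$$
m(t\mid\phi)=\frac{\sum_xx(t)\,w_H(x,\phi)}{\sum_xw_H(x,\phi)}.
$$

**Theorem 2.** *The function $f$ is differentiable at all but countably many $\lambda$, and at every $\lambda$ for which the maximizer in (2) is unique. At each point of differentiability, and for $0\le t\le T$, the law of $m_a(t)$ converges weakly to the weighted law of $m(t\mid\phi)$ at $H=\mathcal Lq^*$. In particular,*

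$$
\lim_{N\to\infty}\varepsilon_N(t)=\tfrac12\bigl(1-\mathbb E|m(t\mid\phi)|\bigr).
$$

*Proof.* Add a fraction $\lambda'$ of noisy reports, and denote the limiting free energy by $f(\lambda,\lambda')$. This increases $\Phi_{(1,0)}$ and changes $U_{(1,0)}(q)$ by $-2\lambda'\bar h(q)$, where $\bar h(q)=\mathbb Eh(\nu m(t\mid\phi))$ at $H=\mathcal Lq$. Let $q_{\lambda'}$ be a maximizer of the new problem. Applying the first claim of Lemma 2 to each problem gives

$$
\lambda'\bar h(q_{\lambda'})\le f(\lambda,\lambda')-f(\lambda)\le\lambda'\bar h(q^*). \tag{9}
$$

As $\lambda'\downarrow0$, every limit point of $q_{\lambda'}$ is a maximizer in (2), and so lies below $q^*$. The function $\bar h$ is continuous, and it is nonincreasing by Jensen's inequality. Therefore

$$
\lim_{\lambda'\downarrow0}\frac{f(\lambda,\lambda')-f(\lambda)}{\lambda'}=\bar h(q^*). \tag{10}
$$

For exact reports, (9) holds for both signs of $\lambda'$, with $\bar h$ replaced by $\operatorname{Ent}(x\mid\phi)$. This proves differentiability when the maximizer is unique.

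By exchangeability, $e_N(j)=\operatorname{Ent}(x_{j+1}\mid J,x_1,\dots,x_j)$ is nonincreasing in $j$. Hence $f$ is concave, and is differentiable outside a countable set.

Let $l=\lfloor\lambda'N\rfloor$ and $d_N=e_N(n)-e_N(n+l)$. This is the mutual information, given $J$ and $s$, between one hidden trajectory and $l$ others. Monotonicity of $e_N$ gives

$$
\limsup_Nd_N\le\frac{f(\lambda)-f(\lambda-\lambda')}{\lambda'}-\frac{f(\lambda+2\lambda')-f(\lambda+\lambda')}{\lambda'}.
$$

At a point of differentiability, the right side vanishes as $\lambda'\downarrow0$. The chain rule and data processing give

$$
0\le Eh(\nu m_a(t))-\frac1l\operatorname{Ent}(y_{n+1},\dots,y_{n+l}\mid J,s)\le d_N.
$$

Let $N\to\infty$ and then $\lambda'\downarrow0$. By (10), $Eh(\nu m_a(t))\to\bar h(q^*)$ for every $\nu\in(0,1)$. Since

$$
h(\nu m)=\log2-\sum_{j\ge1}\frac{(\nu m)^{2j}}{2j(2j-1)},
$$

every weak limit of $m_a(t)$ has the same even moments as $m(t\mid\phi)$. Both laws are supported in $[-1,1]$ and are symmetric, by global spin reversal. They therefore coincide. ∎

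## 5. Results for asymmetric networks

Let now $\eta=0$. For $Q\in[0,1]$ and $r\ge0$, take $z\sim\mathcal N(0,Q)$ and independent standard Gaussians $z',z''$. Put

$$
\mu=\mu(z)=E_{z'}\tanh\bigl(k(z+\sqrt{1-Q}\,z')\bigr),\qquad\mu'=d\mu/dz.
$$

Draw a spin $x$ with mean $\mu$, and set

$$
\beta=rx+\sqrt r\,z'',\qquad\hat m=\tanh\beta,\qquad m=E[x\mid z,\beta]=\frac{\mu+\hat m}{1+\mu\hat m}.
$$

Define

$$
\begin{aligned}
\mathcal Q(Q,r)&=\lambda+(1-\lambda)Em^2,\\
\mathcal R(Q,r)&=\lambda E\frac{\mu'^2}{1-\mu^2}+(1-\lambda)E\Bigl(\frac{\mu'\hat m}{1+\mu\hat m}\Bigr)^2,\\
\mathcal S(Q,r)&=Eh(\mu)-(1-\lambda)Eh(m).
\end{aligned}
$$

**Theorem 3.** *Let $\eta=0$, and write $f_T$ for the limit in (2).*

*(a) The blocks $q^*_{xx}$ and $k^2q^*_{uu}$ are diagonal. Their entries $Q(t)$ and $r(t)$, $0\le t<T$, solve*

$$
Q(t)=\mathcal Q(Q(t-1),r(t)),\qquad r(t)=\mathcal R(Q(t),r(t+1)),\qquad Q(-1)=r(T)=0. \tag{11}
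$$

*Among the solutions of (11) they minimize*

$$
\sum_{t=0}^T\mathcal S(Q(t-1),r(t))-\frac12\sum_{t=0}^{T-1}r(t)(1-Q(t)), \tag{12}
$$

*and the minimum is $f_T$. The law of $m(t\mid\phi)$ is that of $m$ at $(Q(t-1),r(t))$.*

*(b) As $t\to\infty$ and $T-t\to\infty$, the pair $(Q(t),r(t))$ converges to a solution $(Q_\infty,r_\infty)$ of $Q=\mathcal Q(Q,r)$, $r=\mathcal R(Q,r)$. Among such stationary solutions it minimizes $\mathcal S(Q,r)-r(1-Q)/2$, and the minimum is $f_\infty=\lim_Tf_T/T$.*

Equations (11) are those of [1]. The overlap used there is $(Q-\lambda)/(1-\lambda)$, and the conjugate parameter is $\hat Q=ir$.

*Proof.* Induction in (1) shows that $C=I$ and that $D$ is a multiple of $I$. Let $\mathcal V$ consist of the matrices whose $uu$ and $xx$ blocks are diagonal. For $q\in\mathcal V$, the matrix $\mathcal Lq$ is diagonal. The single site measure then factorizes over the groups $(\gamma(t-1),\beta(t),x(t))$. Conditional means from different groups are independent and centred, so $M(\mathcal Lq)\in\mathcal V$. Lemma 3(b) gives $q^*\in\mathcal V$.

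After averaging over $\zeta$, each group has weight $\frac12(1+x\mu)e^{\beta x-r/2}$, where $kz$ is the known part of $\gamma$. Its logarithmic derivatives, before and after summing over $x$, give (11). Its contribution to $\Psi/2$ is $r/2-\mathcal S$. As $\xi(q)=\sum_tQ(t)r(t)$, expression (12) equals $-U_{(1,0)}/2$. Conversely, a solution of (11) determines a diagonal matrix $H$ for which $M(H)$ is a fixed point in $\mathcal V$. This proves (a).

Appendix B shows that $Q(t)$ and $r(t)$ do not decrease when the window is extended at either end. They are bounded, so they converge. By continuity the limit is a stationary solution, and (12) divided by $T$ converges to its stationary potential.

Finally, regard any stationary solution as a constant sequence. The update (11) does not increase this sequence, since the boundary values are zero. The iteration argument of Lemma 2, in the variables $(Q(t),r(t))$, gives $f_T\le T[\mathcal S(Q,r)-r(1-Q)/2]+O(1)$. This proves minimality. ∎

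Let $\varepsilon_\infty=\frac12(1-E|m|)$ at $(Q_\infty,r_\infty)$. For each $k$ and all but countably many $\lambda$, Theorems 2 and 3 give $\varepsilon_\infty=\lim_{t,T-t\to\infty}\lim_N\varepsilon_N(t)$.

**Theorem 4.** *Let $\eta=0$ and*

$$
\alpha_c=\frac{\pi^2}{6\sqrt{2\pi}\,\log2}=0.946\ldots
$$

*(a) If $k\to\infty$ and $\lambda k\to\alpha\in(0,\infty)$, then $\varepsilon_\infty\to1/2$ for $\alpha<\alpha_c$ and $\varepsilon_\infty\to0$ for $\alpha>\alpha_c$.*

*(b) For all $k$, all $T$ and $\lambda\le1/110$, the solution obtained by iterating (11) from $Q=r=0$ predicts an error of at least $(1-\sqrt{15\lambda})/2$ at every time.*

*Proof.* We begin with three estimates. The Hermite expansion of $\tanh(kz')$ has only odd terms. Its squared coefficients sum to at most $1$, and the first of them is at most $2/\pi$. Hence

$$
E\mu^2\le\tfrac2\pi Q+\bigl(1-\tfrac2\pi\bigr)Q^3. \tag{13}
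$$

Next, $1-E\hat m^2=e^{-r/2}E[1/\cosh(\sqrt rz'')]$ lies between $e^{-r}$ and $e^{-r/2}$. In particular $E\hat m^2\le r$. The variable $\hat m^2$ is independent of $z$, and averaging over the sign of $\hat m$ gives

$$
Em^2=E\frac{\mu^2+\hat m^2-2\mu^2\hat m^2}{1-\mu^2\hat m^2}\le E\mu^2+r,\qquad
E\Bigl(\frac{\mu'\hat m}{1+\mu\hat m}\Bigr)^2=E\frac{\mu'^2\hat m^2}{1-\mu^2\hat m^2}. \tag{14}
$$

Finally, for $Q<1$,

$$
\mu'^2\le\frac{2(1-\mu^2)}{\pi(1-Q)}. \tag{15}
$$

To see this, integrate by parts to write $\sqrt{1-Q}\,\mu'=E[z'F(z')]$, with $|F|\le1$ and $EF=\mu$. Under these constraints the right side is largest for $F=\operatorname{sign}(z'-a)$, where it equals $\sqrt{2/\pi}\,e^{-a^2/2}$. Enclosing a square in a disc gives $\mu^2=P(|z'|\le|a|)^2\le1-e^{-a^2}$, and (15) follows.

For (b), suppose $Q\le16\lambda$ and $r\le3\lambda$. Then $2/(\pi(1-Q))\le3/4$ and $E\mu^2\le3Q/4$. By (14) and (15),

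$$
Em^2\le15\lambda,\qquad\mathcal Q\le16\lambda,\qquad\mathcal R\le\tfrac34(\lambda+r)\le3\lambda.
$$

The iteration never leaves this region, which proves (b).

For (a), write $(Q,r)=(Q_\infty,r_\infty)$ and $h_k=Eh(\tanh kz')$. Since $\int h(\tanh g)\,dg=\int g^2\cosh^{-2}g\,dg=\pi^2/6$, we have $kh_k\to\alpha_c\log2$. For Gaussian couplings, (C.4) shows that the entropy of all trajectories given $J$ is $N(\log2+Th_k)+o(N)$. This bounds $F_N$, as does $n(T+1)\log2$. Therefore

$$
f_\infty\le\min(h_k,\lambda\log2). \tag{16}
$$

At fixed $Q$, let $V(r)=1-Em^2$. The Gaussian channel identities [22] state that $\partial_rEh(m)=-V/2$ and $V'=-E(1-m^2)^2\le-V^2$. Using $1-Q=(1-\lambda)V(r)$, we obtain

$$
f_\infty=\lambda Eh(\mu)+\frac{1-\lambda}2\int_0^r[V(r')-V(r)]\,dr'\ge\lambda Eh(\mu)+\frac{r^2(1-Q)^2}4. \tag{17}
$$

Thus $r(1-Q)\to0$. By (13) and (14), $(1-2/\pi)Q(1-Q^2)\le\lambda+r$. Multiplying by $1-Q$ shows that the only possible limit points of $Q$ are $0$ and $1$.

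Suppose $Q\to0$ along a subsequence. Then $\varepsilon_\infty\to1/2$ and $Eh(\mu)\to\log2$, so (16) and (17) force $\alpha\le\alpha_c$.

Suppose instead that $Q\to1$, so that $\varepsilon_\infty\to0$. Put $\ell=2(\sqrt{1-Q}+1/k)$. We have $\mu(0)=0$ and $\mu(\ell)\ge1/2$, so Cauchy–Schwarz on $[0,\ell]$ gives $E\mu'^2\ge c/\ell$ with an absolute constant $c$. Also $r>0$, and (14) gives

$$
r\ge(1-e^{-r/2})E\mu'^2\ge\frac r{r+2}E\mu'^2.
$$

Hence $r+2\ge c/\ell\to\infty$. Because $\hat m=E[x\mid\beta]$, we have $1-Q\le V\le e^{-r/2}$. Thus $(r+2)(e^{-r/4}+1/k)\ge c/2$, and eventually $r\ge ck/4$. Now $Eh(\mu)\ge h_k$ by concavity, and $h(m)\le\sqrt{1-m^2}$. It follows that

$$
f_\infty\ge h_k-\sqrt V-rV/2=h_k-o(1/k).
$$

By (16), $\alpha\ge\alpha_c$. The two cases prove (a). ∎

## 6. Outlook

On a fixed window, symmetric couplings require overlaps between different times and between spins and innovations, but one matrix still describes the optimal predictor at every coupling strength. For uncorrelated strong couplings, recovery sets in when $\lambda\log2$, the most information the observations can carry per site and step, exceeds the entropy $h_k$ produced by the dynamics. This regime lies far from the values $k\le2$ simulated in [1].

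All our results take $N\to\infty$ first. We have not treated the opposite order of limits, or long windows for $\eta\ne0$. Theorem 4 also raises the question whether an efficient algorithm can reach the Bayes error above the transition.

## Appendix A. The single site problem

We prove Lemma 1. For each type of site, let $Z_H(y,\phi)=\sum_xO(y\mid x)w_H(x,\phi)$. Since $\nabla_\omega w=vw$, we have $\hat v:=\nabla_\phi\log Z_H=\mathbb E[v\mid\phi,y]$.

(a) Differentiate $E_0\sum_yZ_H\log Z_H$ with respect to the two covariances. The terms containing $\nabla^2Z_H$ cancel, leaving $\frac12\mathbb E\hat v\hat v^\top$. So $\nabla\Psi=M$, and this extends to the boundary by continuity. Jensen's inequality gives $M\le\rho$.

Passing from $H$ to $H'\ge H$ reveals a part $\zeta'$ of $\zeta$ with covariance $H'-H$. The new conditional mean is $\hat v'=\nabla\log Z_{H'}(y,\phi+\zeta')$. Averaging over site types,

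$$
M(H')-M(H)=\mathbb E(\hat v'-\hat v)^{\otimes2}\ge0. \tag{A.1}
$$

(b) Suppose the scalar product vanishes, and take $e=(e_\gamma,e_\beta)\ne0$ in the range of $H'-H$. By (A.1), $e\cdot\hat v'=e\cdot\hat v$ almost surely. By continuity, $r\mapsto\log Z_{H'}(y,re)$ is then affine, for both observed and hidden sites.

For an observed site, $e^{-re_\beta\cdot\bar x}w_{H'}(x,re)$ is bounded and has an affine logarithm, so it is constant. If $e_\gamma\ne0$, it would tend to zero in at least one direction. Hence $e_\gamma=0$. For a hidden site we then have $Z_{H'}=\sum_xc_xe^{re_\beta\cdot\bar x}$ with all $c_x>0$. Its logarithm is affine only if $e_\beta=0$, a contradiction.

(c) No nonzero linear combination of the coordinates of $v$ is constant on $\{\pm1\}^{T+1}\times\mathbb R^T$. In (1), $x$ has full support, so $C>0$. Then $(x,\gamma)$ has full support, so $\rho>0$ and $\Gamma>0$.

At a fixed point, $\rho-q$ dominates a positive multiple of $\mathbb E\operatorname{Cov}(v\mid\phi)$. Its $xx$ block is positive definite because $w_H>0$. The covariance of the unknown field is at least $\tau\mathcal L(\rho-q)$, whose $\gamma\gamma$ block is therefore positive definite. Thus $(x,\gamma)$ has full support given $\phi$, and $\operatorname{Cov}(v\mid\phi)>0$. ∎

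## Appendix B. Ordering of the maximizers

Let $\Phi$ be a continuous nondecreasing map of $[0,\rho]$ into itself, and let $a$ be a fixed point. For a profile $q:\mathbb R\to[0,\rho]$, put $Wq(z)=\frac12\int_{z-1}^{z+1}q$. Define two sequences of profiles:

- $\underline q^j=a$ on $z\ge0$. On $z<0$, set $\underline q^0=0$ and $\underline q^{j+1}=\Phi(W\underline q^j)$.
- $\overline q^j=a$ on $z\le0$. On $z>0$, set $\overline q^0=\rho$ and $\overline q^{j+1}=\Phi(W\overline q^j)$.

All profiles are nondecreasing in $z$. The first sequence increases with $j$ and stays below $a$. The second decreases and stays above $a$. We say that $a$ *spreads* if both converge pointwise to $a$.

**Claim 1.** *Let $\tau>0$, and let $\mathcal V$ be a linear space that contains $\rho$ and is preserved by $\Phi_\theta$. If $a$ maximizes $U_\theta$ among the fixed points in $\mathcal V$, then $a$ spreads.*

*Proof.* Let $q=\lim_j\underline q^j$. Suppose that $z_0=\inf\{z:q(z)=a\}$ is finite, and put $Y=H+\tau\mathcal LWq$. Then $q=M(Y)$ for $z<z_0$ and $q=a$ for $z>z_0$. The limit $b=q(-\infty)$ is a fixed point in $\mathcal V$.

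Almost everywhere, $Y'(z)=\frac\tau2\mathcal L[q(z+1)-q(z-1)]$. As $\mathcal L$ is self-adjoint, the following integral telescopes:

$$
\int\langle q,Y'\rangle\,dz=\frac\tau2\int\bigl[\langle q(z),\mathcal Lq(z+1)\rangle-\langle q(z-1),\mathcal Lq(z)\rangle\bigr]dz=\tau[\xi(a)-\xi(b)].
$$

Consequently,

$$
U_\theta(a)-U_\theta(b)=\int\langle M(Y)-q,Y'\rangle\,dz=\Psi(Y(\infty))-\Psi(Y(z_0))-\langle a,Y(\infty)-Y(z_0)\rangle.
$$

Here $a=\nabla\Psi(Y(\infty))$, and $Y(\infty)-Y(z_0)=\tau\mathcal L(a-Wq(z_0))$ is positive semidefinite and nonzero. By Lemma 1(b) the right side is negative, contradicting the choice of $a$.

For $q=\lim_j\overline q^j$, take $z_0=\sup\{z:q(z)=a\}$ and $b=q(\infty)$. If $z_0$ is finite, the same computation gives the contradiction

$$
U_\theta(b)-U_\theta(a)=\Psi(Y(z_0))-\Psi(Y(-\infty))-\langle a,Y(z_0)-Y(-\infty)\rangle>0.\qquad∎
$$

**Claim 2.** *Let $a$ and $a'$ be spreading fixed points of $\Phi$ and $\Phi'$, with $\Phi\le\Phi'$. Suppose that $\Phi'\ge a$ near $a$ and that $\Phi\le a'$ near $a'$. Then $a\le a'$.*

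*Proof.* Use the lower profiles of $(\Phi,a)$ and the upper profiles of $(\Phi',a')$. Choose $j_0$ so that

$$
\Phi'(W\underline q^j(0))\ge a,\qquad\Phi(W\overline q^j(0))\le a'\qquad(j\ge j_0). \tag{B.1}
$$

For $z<-j_0$ we have $\underline q^{j_0}(z)=\Phi^{j_0}(0)\le a'$. For $z>j_0$ we have $\overline q^{j_0}(z)=(\Phi')^{j_0}(\rho)\ge a$. With $L=2j_0+1$, it follows that

$$
\underline q^j(z-L)\le\overline q^j(z)\quad\text{for all }z
$$

when $j=j_0$. This inequality passes from $j$ to $j+1$. For $0<z<L$, use $\Phi\le\Phi'$. For $z\ge L$, use $W\overline q^j(z)\ge W\underline q^j(0)$ and (B.1). For $z\le0$, use $W\underline q^j(z-L)\le W\overline q^j(0)$ and (B.1). Now let $j\to\infty$. ∎

*Proof of Lemma 3.* In (a), the strict inequality $H+\tau\mathcal Lq<H'+\tau'\mathcal Lq$ gives the two neighbourhood conditions. Claims 1 and 2 then apply.

For (b), write $\Phi=\Phi_{(1,0)}$ and $\theta_\delta=(1-\delta,\delta\Gamma)$, so that

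$$
\Phi_{\theta_\delta}(q)=\Phi((1-\delta)q+\delta\rho).
$$

This map preserves $\mathcal V$. Let $a_\delta$ maximize $U_{\theta_\delta}$ among its fixed points in $\mathcal V$, and let $a_{\mathcal V}$ be a limit point as $\delta\downarrow0$. The iteration in Lemma 2 stays in $\mathcal V$, so $U_{\theta_\delta}(a_\delta)\ge U_{\theta_\delta}(a)$ for every fixed point $a\in\mathcal V$ of $\Phi$. Hence $a_{\mathcal V}$ maximizes $U_{(1,0)}$ among these fixed points, and it spreads by Claim 1.

Let $a$ be any spreading fixed point of $\Phi$, in $\mathcal V$ or not. By Lemma 1(c), $a<\rho$ and $a_\delta<\rho$. Thus $(1-\delta)q+\delta\rho\ge a$ for $q$ near $a$, and $q\le(1-\delta)a_\delta+\delta\rho$ for $q$ near $a_\delta$. Claim 2 gives $a\le a_\delta$.

So $a_{\mathcal V}$ is the greatest spreading fixed point of $\Phi$, and does not depend on $\mathcal V$. Taking $\mathcal V$ to be the whole space shows that it is the greatest maximizer. ∎

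*Extending the window when $\eta=0$.* Claim 2 and its proof also hold for the variables $(Q(t),r(t))$ with the coordinatewise order. Spreading passes from matrices in $\mathcal V$ to their diagonals. Embed a short window in a longer one, and extend its update (11) by ignoring the additional inputs and setting the additional outputs to zero. This map lies below the update of the long window, because $\mathcal Q$ and $\mathcal R$ are nondecreasing.

The optimal short solution, extended by zero, spreads and lies strictly below the top corner of the box. The comparison with $a_\delta$ above therefore applies unchanged. Letting $\delta\downarrow0$ shows that it lies below the optimal long solution.

## Appendix C. The interpolating network

We prove Lemma 4. All estimates are uniform on $\mathcal D$.

At fixed $x$, the exponential in (6) shifts $\phi_i$ by $H(0,\bar x_i)$ and $\zeta_i$ by $((1-\tau)\Gamma-H)(0,\bar x_i)$. Let $\tilde\phi_i,\tilde\zeta_i$ be the variables with these shifts removed, and let $\tilde\gamma_i$ be the $\gamma$ part of their sum. Then

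$$
g_i=\sqrt\tau\sum_jJ_{ij}\bar x_j+\tilde\gamma_i+(1-\tau)\eta k^2R\bar x_i. \tag{C.1}
$$

Since $R$ is strictly lower triangular, the weighted measure can be generated forwards. Draw $J,\tilde\phi,\tilde\zeta$ independently from their Gaussian laws, update the spins in the fields (C.1), and draw the reports. In particular, the measure has mass one.

As in Appendix A,

$$
q_N=\mathbb E\mathsf Q,\qquad\mathsf Q=\frac1N\sum_i\hat v_i\hat v_i^\top,\qquad\hat v_i=\nabla_{\phi_i}\log Z=\mathbb E[v_i\mid J,\phi,y],
$$

and $q_N$ is nondecreasing in $H$.

**Step 1: the derivative in $\tau$.** With $u_i=\nabla_{g_i}\log p(x_i\mid g_i)$, put

$$
C_N=\frac1N\sum_i\bar x_i\bar x_i^\top,\qquad R_N=\frac1N\sum_i\bar x_iu_i^\top,\qquad B_N=\frac1N\sum_i(u_iu_i^\top+\nabla u_i).
$$

Differentiating the Gaussian average of $\mathcal W$ in $\tau$ multiplies $\mathcal W$ by the sum of three terms. The covariance of $\sqrt\tau J$ contributes

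$$
\frac{k^2N}2\bigl[\langle C_N,B_N\rangle+\eta\operatorname{tr}R_N^2\bigr]+\frac{\eta k^2}{2N}\sum_i\bar x_i^\top(\nabla u_i)\bar x_i.
$$

The covariance of $\zeta$ contributes

$$
-\frac{k^2N}2\bigl[\langle C,B_N\rangle+2\eta\operatorname{tr}RR_N+\langle D,C_N\rangle\bigr].
$$

The explicit $\tau$ in (6) cancels the term containing $D$. Since $\operatorname{tr}R^2=0$, the sum is

$$
A=\frac{k^2N}2\bigl[\langle C_N-C,B_N\rangle+\eta\operatorname{tr}(R_N-R)^2\bigr]+\frac{\eta k^2}{2N}\sum_i\bar x_i^\top(\nabla u_i)\bar x_i. \tag{C.2}
$$

The total mass is constant, so $\mathbb EA=0$. Differentiating $E_0\sum_yZ\log Z$ produces one more term, from the second derivative of $Z\log Z$ in $Z$. With $a_{ij}=\mathbb E[u_i\cdot\bar x_j\mid J,\phi,y]$, we get

$$
\partial_\tau G_N=\frac2N\operatorname{Cov}(A,\log Z)+\frac{k^2}{N^2}\mathbb E\sum_{i,j}(a_{ij}^2+\eta\,a_{ij}a_{ji}). \tag{C.3}
$$

**Step 2: fluctuations of correlation and response.** Let $\Delta=(C_N-C,R_N-R,B_N)$. Let $\chi(x,g)$ be bounded, with bounded first and second derivatives in $g$, and centred under (1). We claim that

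$$
\mathbb Ee^{cN|\Delta|^2}\le2,\qquad\Lambda(\tau,\kappa):=\log\mathbb Ee^{\kappa\sum_i\chi(x_i,g_i)}\le1+KN\kappa^2\quad(\kappa\in\mathbb R). \tag{C.4}
$$

We argue by induction on $T$. Consider an entry of $B_N$, or an entry $R_N(t,t')$ with $t\le t'$. Conditionally on the past of the last update involved, it is an average of bounded, independent, centred variables. By Hoeffding's inequality it is sub-Gaussian at scale $N^{-1/2}$. The diagonal of $C_N-C$ vanishes. Every remaining entry of $\Delta$ is an average of a function $\chi$ for the window $T-1$, and there are none when $T=1$. So the first bound for $T$ follows from the second for $T-1$.

To deduce the second bound for $T$, repeat Step 1 with $pe^{\kappa\chi}$ in place of $p$. This replaces $u_i$ by $u_i+\kappa\nabla\chi$, and (C.2) is then at most $K(1+N\kappa^2+N|\Delta|^2)$. Let $\mathbb E_\kappa$ be the normalized tilted average. Its relative entropy is $\kappa\partial_\kappa\Lambda-\Lambda\ge0$, so the entropy inequality gives

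$$
c\,\mathbb E_\kappa N|\Delta|^2\le\kappa\partial_\kappa\Lambda-\Lambda+\log2.
$$

Hence, for a constant $K_0$,

$$
\partial_\tau\Lambda\le K_0(1+N\kappa^2+\kappa\partial_\kappa\Lambda-\Lambda).
$$

Along $\kappa=\kappa_0e^{-K_0\tau}$, this implies $d\Lambda/d\tau\le K_0(1+N\kappa_0^2-\Lambda)$. At $\tau=0$ the sites are independent with law (1), so $\Lambda\le KN\kappa_0^2$ there. Integrating proves (C.4).

In particular, $\mathbb EA^2\le K$, and $q_N\le\mathbb E\frac1N\sum_iv_iv_i^\top=\rho+o(1)$.

**Step 3: concentration of the free energy.** We show that

$$
\operatorname{Var}\log Z=o(N^2). \tag{C.5}
$$

Average a site factor of (6) over $\zeta_i$, leaving out $O_i$. The result is a function of $x_i$ and of $\phi_i+(\sqrt\tau\sum_jJ_{ij}\bar x_j,0)$. In the second argument, its logarithm is bounded at the origin and has bounded gradient. Thus $|\log Z|\le KN(1+\|J\|+|\phi|/\sqrt N)$, and $N^{-1}\log Z$ has bounded fourth moment.

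Suppose $\|J\|,\|J'\|\le K$ and $|\phi|,|\phi'|\le K\sqrt N$, and that $y,y'$ differ at $l$ sites. Match the terms of the two partition functions by overwriting the exactly observed trajectories. Cauchy–Schwarz gives

$$
|\log Z-\log Z'|\le K\bigl(N\|J-J'\|+\sqrt N|\phi-\phi'|+\sqrt{Nl}\bigr). \tag{C.6}
$$

Generate each random sign of mean $a$ as $\operatorname{sign}(a-\mathsf U)$, with $\mathsf U$ uniform on $[-1,1]$. There are $T+2$ rounds of such operations, numbered $j=0,\dots,T+1$: the initial state, the updates and the noisy reports. The variables $\sqrt NJ$, $\tilde\phi$, $\tilde\zeta$ and $\mathsf U$ are $K$-Lipschitz functions of one standard Gaussian vector.

Put $\delta_{-1}=1/N$ and $\delta_j=\delta_{j-1}^{1/3}$. Call the Gaussian vector *good* if $\|J\|\le K$, $|\tilde\phi|\le K\sqrt N$, and in each round $j$ at most $2\delta_jN$ arguments $a-\mathsf U$ lie in $[-\delta_j,\delta_j]$. This event has probability $1-o(1)$.

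Take two good vectors at bounded distance. Suppose that $O(\delta_{j-1}N)$ sites have differed before round $j$. By (C.1), the arguments in that round differ by $O(\delta_{j-1}N)$ in squared norm. The number of new disagreements is then at most

$$
2\delta_jN+O(\delta_{j-1}N/\delta_j^2)=O(\delta_jN).
$$

So only $o(N)$ sites ever differ, and (C.6) is $o(N)$.

By Gaussian concentration, two sets whose probabilities are bounded below lie at bounded distance from each other. Hence $N^{-1}\log Z$ concentrates around its median, and the moment bound gives (C.5). At $\theta=(1,0)$, the same proof with $J$ frozen gives

$$
\operatorname{Var}(\log Z\mid J)=o(N^2)\quad\text{uniformly on }\|J\|\le K,\text{ for every fixed }K. \tag{C.7}
$$

Steps 2 and 3 show that the first term of (C.3) is $o(1)$. The second is bounded, so the $G_N$ are uniformly Lipschitz.

**Step 4: concentration of the overlap.** Put $d=\operatorname{tr}[q_N(\tau,H+\sigma I)-q_N(\tau,H)]$, which is bounded. For a matrix $0\le P\le I$, reveal part of $\zeta$ as a Brownian motion, so that $H$ becomes $H+rP$ at time $r\in[0,\sigma]$. By Girsanov's theorem and Itô's formula, there is a Brownian motion $b$ under the weighted measure such that

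$$
d\log Z_r=\hat v^r\cdot P^{1/2}db+\tfrac N2\langle P,\mathsf Q^r\rangle\,dr,\qquad d\hat v^r=(\nabla_\phi^2\log Z_r)P^{1/2}db.
$$

Here $P$ acts on each site. The process $\hat v^r$ is a martingale, so $\mathbb E|\hat v^r-\hat v^0|^2\le Nd$ and $\mathbb E|\mathsf Q^r-\mathsf Q^0|^2\le Kd$. Integrate the first equation and divide by $N\sigma$. The stochastic integral then has variance $O(1/(N\sigma))$, and (C.5) controls both endpoints. Thus $\operatorname{Var}\langle P,\mathsf Q\rangle\le Kd+o(1)$. Such matrices $P$ span the symmetric matrices, so

$$
\mathbb E|\mathsf Q-q_N|^2\le Kd+o(1). \tag{C.8}
$$

With $P=I$, the second equation gives $\int_0^\sigma\mathbb E|\nabla^2\log Z_r|^2dr=Nd$. This Hessian differs from the posterior covariance matrix $\Sigma^r$ of $(v_i)_i$ by a diagonal matrix with bounded entries. Hence $\mathbb E|\Sigma^r|\le K\sqrt{N/\sigma}$ for some $r$. The law of total covariance gives

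$$
\mathbb E|\Sigma^0|\le\mathbb E|\Sigma^r|+\mathbb E|\hat v^r-\hat v^0|^2\le o(N)+Nd.
$$

In (C.3), replace $a_{ij}$ by the scalar product of the posterior means of $u_i$ and $\bar x_j$. This changes the last term by at most $K\mathbb E|\Sigma^0|/N$ and turns it into $\mathbb E\xi(\mathsf Q)$. Since $\xi$ is quadratic, (C.8) now gives (7). ∎

## Appendix D. Non-Gaussian couplings

Let $Z=P(y\mid J)$ and $S(J)=-\sum_yZ\log Z$. We show that $ES(J)-ES(J^G)=o(N)$, where $J^G$ is an independent Gaussian matrix with covariance (5).

Let $\partial$ be a derivative of order between one and four in the entries of one pair $(J_{ij},J_{ji})$, or in one diagonal entry. The ratio $\Pi_\partial=\partial P(x\mid J)/P(x\mid J)$ is bounded and centred given $J$, and $\partial Z/Z=E[\Pi_\partial\mid y,J]$. Therefore

$$
\partial S=-\operatorname{Cov}(\Pi_\partial,\log Z\mid J)+O(1). \tag{D.1}
$$

There are at most $e^{KN}$ possible reports, so $\operatorname{Var}(\log Z\mid J)\le KN^2$. Thus $\partial S=O(N)$ everywhere, and by (C.7) it is $o(N)$ on $\|J\|\le K$.

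Third derivatives need a further cancellation. The variable $\Pi_\partial$ is the final value of the martingale formed by the same ratios for the windows $[0,t]$. Given the past, its increment at time $t+1$ is a centred function of $x_i(t+1)$ and $x_j(t+1)$ only. Ratios belonging to disjoint pairs of sites are therefore uncorrelated. A sum of third order ratios over all pairs, with bounded coefficients, has variance $O(N^3)$. By (D.1), the corresponding sum of third derivatives of $S$ is $O(N^{5/2})$ everywhere and $o(N^{5/2})$ on $\|J\|\le K$.

Now differentiate $ES(J^\tau)$, where $J^\tau=\sqrt\tau J+\sqrt{1-\tau}J^G$. For a centred pair $X$ and a smooth function $F$, Taylor's formula gives

$$
EX_aF(X)=\sum_bE[X_aX_b]\,E\partial_bF+\frac12\sum_{b,c}E[X_aX_bX_c]\,E\partial_b\partial_cF+\text{remainder},
$$

with remainder at most $KE\bigl[(|X|^4+E|X|^4)\sup_{0\le l\le1}|\nabla^3F(lX)|\bigr]$.

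An $N\times N$ matrix with independent centred entries of sub-Gaussian norm $O(N^{-1/2})$ has norm at most $K$ outside an event of probability $2e^{-N}$ [23, Theorem 4.4.5]. Apply this to the two triangles and the diagonal of $J^\tau$. Outside an exponentially unlikely event, all matrices in the Taylor formula then have bounded norm.

The second order terms of the off-diagonal pairs cancel against those of $J^G$. The third order terms total $N^{-3/2}o(N^{5/2})$. The remainders total $N^2\cdot N^{-2}o(N)$. The diagonal entries, expanded to first order only, contribute $N\cdot N^{-1}o(N)$. So the derivative is $o(N)$ uniformly in $\tau$, as required. ∎
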